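\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cT}{\mathcal T}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\soft}{\operatorname{soft}}
\DeclareMathOperator*{\argmin}{argmin}

\title{Optimal Estimation and Inference for High Dimensional\\ Non-Gaussian Time Series without Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a vector autoregression (VAR) has more series $p$ than time points $n$, existing theory places a special structure on the transition matrix, and confidence intervals typically require fewer than $\sqrt n$ nonzero entries per row. Halder and Michailidis \cite{HM} studied VARs whose innovations have independent Subweibull components, and left inference under general sparsity patterns open.

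This paper shows that no structure is needed when such innovations are not Gaussian. (i) For a stable VAR(1) with an arbitrary, possibly dense, transition matrix, a polynomial time estimator recovers all coefficients and impulse responses at the rate $\sqrt{\log(np)/n}$, and gives confidence intervals with length of order $n^{-1/2}$, once $n$ exceeds a power of $\log p$. The innovation laws are unknown and may differ across series. (ii) For contractive matrices and positive excess kurtosis, fourth cumulants and $O(np^2\log n)$ operations suffice. (iii) The condition is exact: column $j$ can be estimated from polylogarithmically many observations if and only if the $j$th innovation is non-Gaussian. The main tool is a polynomial that isolates one shock from all others, with degree and $\ell_1$ norm free of the dimension.
\end{abstract}

\section{Introduction}

Vector autoregressions are used in macroeconomics, finance, genomics and neuroscience to trace how a disturbance to one series reaches the others. Often the number $p$ of series far exceeds the number $n$ of time points. The basic model is
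\begin{equation}\label{var}
Z_t=AZ_{t-1}+\epsilon_t,\qquad Z_t\in\R^p,
\end{equation}
and the basic task is to say which entries of $A$ are nonzero, how large they are, and with what uncertainty.

The standard approach is to assume that $A$ has a low dimensional structure and to penalize accordingly. Its theory was developed for Gaussian innovations in \cite{BM,KC} and for heavier tails in \cite{WLT,WT}. Confidence intervals come from de-sparsifying the LASSO \cite{ZZ,JM}, which was adapted to time series in \cite{ZR,ASW}. They need much stronger sparsity than estimation does. Halder and Michailidis \cite{HM} treat general norm penalties when the components of $\epsilon_t$ are independent and Subweibull. They close by asking for inference under general sparsity.

Those authors stress that a non-Gaussian vector cannot be rotated without destroying the independence of its components. For their analysis this is an obstacle. Here it is the reason that sparsity can be dropped. A series with bounded variance is a sum of a few shocks with large coefficients and many shocks with small ones. The small ones can jointly shift a covariance by a constant, which is why least squares needs sparsity, but they barely affect higher cumulants. The large ones can be cancelled, because each shock first appears in a known, observed coordinate. We turn this observation into an exact identity involving cumulants of bounded order.

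The contributions are as follows.
\begin{itemize}
\item We estimate every entry of an unstructured stable $A$ at the rate $\sqrt{\log(np)/n}$ and construct root-$n$ confidence intervals, with $p$ as large as $\exp(n^c)$ (Propositions \ref{rate} and \ref{clt}). This settles the inference question of \cite{HM} for model \eqref{var} with non-Gaussian innovations, for all sparsity patterns at once.
\item For $\|A\|_2<1$ and positive excess kurtosis, we give a nearly quadratic time algorithm with the same guarantees (Proposition \ref{fast}).
\item We show that non-Gaussianity is necessary, column by column, and that the rate is optimal when $p\ge n$ (Propositions \ref{gauss} and \ref{fano}).
\end{itemize}
To our knowledge, not even consistency for a single entry of a general dense $A$ was known at such sample sizes.

\subsection{Organization of the paper.}
Section \ref{s2} gives the model and Section \ref{s3} the background. Section \ref{s4} contains the main results, examples and comparisons with earlier work. Section \ref{s5} presents the fast algorithm and Section \ref{s6} the lower bounds. Proofs are in the Appendix.

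\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_{\max}$ for the spectral, Frobenius and entrywise maximum norms of a matrix. For a polynomial $G$, $\|G\|_1$ is the sum of the absolute values of its coefficients. Soft thresholding, $\soft(x,\lambda)=\operatorname{sign}(x)(|x|-\lambda)_+$, acts entrywise.

The positive constants $c,C$ may change from line to line. They depend only on the fixed parameters $\gamma,K,\Lambda,\rho,\Delta,\kappa,B$ introduced below, which the estimators may use. For all upper bounds we assume $p\ge3$ and, for a large enough $C$,
\begin{equation}\label{size}
n\ge C\log^C(np).
\end{equation}
We put $\delta_N=\sqrt{\log(np)/N}$. An event holds \emph{w.h.p.} if its failure probability can be made smaller than any fixed power of $1/(np)$ by enlarging the constants. This property is preserved under union bounds over $(np)^{O(1)}$ events.

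\section{Model Formulation.}\label{s2}

We observe $Z_1,\dots,Z_n$ from the stationary linear process
\begin{equation}\label{model}
Z_t=\sum_{h\ge0}(\Psi_h\epsilon_{t-h}+\Theta_hg_{t-h}).
\end{equation}
Here $Z_t,\epsilon_t\in\R^p$, and $g_t$ is standard Gaussian of any finite dimension. The vectors $\xi_t=(\epsilon_t,g_t)$ are iid with independent centered components. The targets are the impulse responses $\Psi_{h,ij}$. We assume:
\begin{enumerate}
\item[(A1)] $\E\exp(|\epsilon_{tj}/K|^\gamma)\le2$ for all $j$, where $\gamma\in(0,2]$ (Subweibull tails).
\item[(A2)] $\Psi_0$ is lower triangular with unit diagonal, and each row of $[\Psi_h\ \ \Theta_h]$ has Euclidean norm at most $\Lambda\rho^h$, where $\rho\in(0,1)$.
\end{enumerate}

Model \eqref{var} is the case $\Psi_h=A^h$, $\Theta_h=0$, so that $A=\Psi_1$. For it, (A2) follows from a bound on the dependence factor $\mathsf C=\sum_{i,j\ge0}\|A^{i+j}\|_2\|A^j\|_2$ of \cite{HM}. Indeed, $S_h=\sum_{i\ge h}\|A^i\|_2$ satisfies $S_h\le\mathsf C\|A^h\|_2$. Hence $S_{h+1}\le(1-1/\mathsf C)S_h$ and $\|A^h\|_2\le\mathsf C(1-1/\mathsf C)^h$. The companion form gives the same conclusion for a VAR($d$), for which $\Psi_1$ is the first lag matrix.

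\section{Background on Cumulants and Dependence.}\label{s3}

\subsection{Non-Gaussianity.}
Let $\kappa_r(j)$ be the $r$th cumulant of $\epsilon_{tj}$. Let $\Delta_j$ be the Wasserstein-1 distance from its law to the family $\{N(0,s^2):s\ge0\}$.

\begin{proposition}\label{marc}
For each $r_0\ge3$ and $\Delta>0$ there are $r_1\ge r_0$ and $\kappa_*>0$, depending only on $r_0,\Delta,\gamma,K$, such that (A1) and $\Delta_j\ge\Delta$ imply $\max_{r_0\le r\le r_1}|\kappa_r(j)|\ge\kappa_*$.
\end{proposition}

\subsection{Cumulants as Sums over Shocks.}
Index both observations and shocks by pairs $a=(t,i)\in\mathbb Z\times\{1,\dots,p\}$, ordered lexicographically by $\prec$. Write $t_a=t$ and $a+s=(t+s,i)$. The \emph{response vector} $v_m$ of the shock $m=(s,l)$ has coordinates $v_m(a)=\Psi_{t-s,il}$, with $\Psi_h=0$ for $h<0$. Put $\kappa_r(m)=\kappa_r(l)$. By (A2),
\begin{equation}\label{tri}
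v_m(m)=1,\qquad v_m(a)=0\ \text{ for }a\prec m,\qquad
\sum_m v_m(a)^2\rho^{t_m-t_a}\le L^2:=\frac{\Lambda^2}{1-\rho}.
\end{equation}

For a monomial in variables $x_a$, set $T(x_{a_1}\cdots x_{a_r})=\operatorname{cum}(Z_{a_1},\dots,Z_{a_r})$. Extend $T$ linearly to homogeneous polynomials, and to homogeneous series with summable coefficients. Cumulants are multilinear and additive over independent summands. Hence, in degree $r\ge3$, where the Gaussian part contributes nothing,
\begin{equation}\label{cum}
T(G)=\sum_m\kappa_r(m)G(v_m),\qquad \sum_m|G(v_m)|\le L^r\|G\|_1 .
\end{equation}
The inequality follows from \eqref{tri} and H\"older's inequality.

Fix the lag horizon $H=\lceil20\log n/(1-\rho)\rceil$, so that $\rho^H\le n^{-20}$.

\begin{definition}
Let $k=(0,j)$. An \emph{instrument of order} $r\ge3$ for series $j$ is a homogeneous polynomial $I$ of degree $r-1$ in the variables $\{x_a:a\preceq k,\ t_a\ge-H\}$, with coefficient $1$ on $x_k^{r-1}$. Its \emph{leakage} is
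\[
\beta(I)=\Big(\sum_{m\prec k}\kappa_r(m)^2I(v_m)^2\Big)^{1/2}.
\]
\end{definition}

By \eqref{tri}, $I(v_k)=1$ and $I(v_m)=0$ for $m\succ k$. So, for every linear form $\ell$,
\begin{equation}\label{leak}
|T(I\ell)-\kappa_r(j)\ell(v_k)|\le\beta(I)\Big(\sum_m\ell(v_m)^2\Big)^{1/2}.
\end{equation}
In particular, if $\beta(I)=0$ and $\kappa_r(j)\ne0$, then $\Psi_{h,ij}=T(Ix_{(h,i)})/T(Ix_k)$.

\subsection{Role of Temporal Dependence.}
A \emph{segment} is an interval $\cT\subseteq[2H+1,n-H]$ of at least $\sqrt n$ time points. The sample version $\hat T$ of $T$ on $\cT$ uses the cumulants of the empirical law of $(Z_{t-2H},\dots,Z_{t+H})$, $t\in\cT$. Different segments are always separated by at least $4H$ time points. Fix $B\ge2$. The second half of the sample holds segments $\cT_1,\dots,\cT_B$ of a common length $N\ge n/(3B)$, with sample cumulants $\hat T_1,\dots,\hat T_B$. The first half is used to construct instruments.

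A linear form $\ell$ in $\{x_a:-2H\le t_a\le H\}$ is \emph{tame} if
\[
\ell(Z)=\sum_{s\ge0}\alpha_s^\top\xi_{s_0-s},\qquad -2H\le s_0\le H,\quad\|\alpha_s\|\le\Lambda\rho^s .
\]
Each of these coordinates $x_a$ is tame. We write $Z_{\cdot+t}$ for the process shifted by $t$.

\begin{proposition}\label{conc}
Let $f_t=\prod_{\nu=1}^r\ell_\nu(Z_{\cdot+t})$ be a product of $r\le C$ tame forms, and let $\sqrt n\le N\le n$.
\begin{enumerate}
\item[(i)] W.h.p., $|N^{-1}\sum_{t=1}^Nf_t-\E f_0|\le C\delta_N$.
\item[(ii)] Let $F_t$ be a linear combination of such products with total absolute weight at most $C$. Then $N^{-1/2}\sum_{t=1}^N(F_t-\E F_t)$ has variance at most $C$. Its bounded Lipschitz distance to the centered normal law with the same variance tends to zero uniformly as $n\to\infty$.
\end{enumerate}
\end{proposition}

\section{Subweibull VAR without Sparsity.}\label{s4}

Penalized estimation rests on a deviation bound and a restricted eigenvalue condition. Here Proposition \ref{conc} is the deviation bound. The second condition is replaced by the following deterministic fact, which holds for every model satisfying (A2). Put
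\[
D=2+\big\lceil\log_2(2L^2)+4L^2\log_2(1+2L^2)\big\rceil,\qquad R=2e^{2L^2}.
\]

\begin{proposition}[Separation of shocks]\label{sep}
For every index $k$ there is a homogeneous series $P_k$ of degree $D$ in $\{x_a:a\preceq k\}$, with coefficient $1$ on $x_k^D$, such that
\[
\|P_k\|_1\le R,\qquad P_k(v_k)=1,\qquad P_k(v_m)=0\quad\text{for all }m\ne k .
\]
Let $P_k^H$ be obtained by deleting the monomials that contain a variable dated before $t_k-H$. Then $\|P_k-P_k^H\|_1\le4L^2R\rho^H$.
\end{proposition}

The series $P_k$ depends on the unknown model, but a substitute can be found by a linear program resembling the Dantzig selector. Let $r_0=2D+3$, and take $r_1$ from Proposition \ref{marc}. Let $\hat T_0$ come from a segment of length at least $n/3$ in the first half. For each $j$, with $k=(0,j)$, proceed as follows.

\begin{enumerate}
\item Let $\mathcal P$ be the set of homogeneous polynomials $P$ of degree $D$ in $\{x_a:a\preceq k,\ t_a\ge-H\}$ with coefficient $1$ on $x_k^D$ and $\|P\|_1\le R$. Let $\mathcal M$ be the set of monomials in $\{x_a:a\prec k,\ t_a\ge-2H\}$ with degree between $r_0-D$ and $r_1-D$. Solve
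\begin{equation}\label{lp}
\hat P\in\argmin_{P\in\mathcal P}\ \max_{M\in\mathcal M}|\hat T_0(PM)| .
\end{equation}
\item Choose $r\in[r_0,r_1]$ to maximize $|\hat T_0(\hat P^2x_k^{r-2D})|$, and put $I_j=\hat P^2x_k^{r-2D-1}$.
\item For $0\le h\le H$ and all $i$, compute
\begin{equation}\label{est}
\hat\Psi^{(b)}_{h,ij}=\frac{\hat T_b(I_jx_{(h,i)})}{\hat T_b(I_jx_k)},\qquad
\hat\Psi_{h,ij}=\frac1B\sum_{b=1}^B\hat\Psi^{(b)}_{h,ij}.
\end{equation}
\end{enumerate}
A ratio with zero denominator is read as zero. Since $D$ and $r_1$ do not depend on $n$ or $p$, the procedure runs in polynomial time. Squaring $\hat P$ in step 2 makes the bias quadratic in the error of step 1.

\begin{proposition}[Estimation]\label{rate}
Assume (A1), (A2) and \eqref{size}. With probability at least $1-1/(np)$,
\[
\max_{j:\,\Delta_j\ge\Delta}\ \max_{1\le i\le p}\ \max_{0\le h\le H}
|\hat\Psi_{h,ij}-\Psi_{h,ij}|\le C\sqrt{\frac{\log(np)}n}.
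\]
In particular, if all $\Delta_j\ge\Delta$ in model \eqref{var}, then $\hat A=\hat\Psi_1$ satisfies $\|\hat A-A\|_{\max}\le C\delta_n$.
\end{proposition}

The bound for column $j$ asks nothing of the other innovations beyond (A1). Horizons $h>H$ need no estimate, since $\|\Psi_h\|_{\max}\le\Lambda n^{-20}$ there.

\begin{proposition}[Inference]\label{clt}
Assume in addition that each innovation either is Gaussian or has $\Delta_l\ge\Delta$. Let $\Delta_j\ge\Delta$, $(h,i)\succ(0,j)$ and $h\le H$. Let $S$ be the sample standard deviation of the $B$ ratios in \eqref{est}, and $t_*$ the $1-\alpha/2$ quantile of Student's law $t_{B-1}$. The following hold uniformly over the dimension, the model and the indices, as $n\to\infty$ under \eqref{size}.
\begin{enumerate}
\item[(i)] The vector $\sqrt N(\hat\Psi^{(b)}_{h,ij}-\Psi_{h,ij})_{b\le B}$ is within $o(1)$ of $\sigma\zeta$ in bounded Lipschitz distance. Here $\sigma\le C$ is a function of the first half of the sample, and $\zeta$ is an independent standard normal vector.
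\item[(ii)] The interval $\hat\Psi_{h,ij}\pm(t_*S/\sqrt B+n^{-1/2})$ has length $O_P(n^{-1/2})$ and coverage at least $1-\alpha-o(1)$.
\item[(iii)] If $\epsilon_{ti}$ and $\epsilon_{tj}$ have densities bounded by $K$, then $\sigma\ge c$ and $\sqrt B(\hat\Psi_{h,ij}-\Psi_{h,ij})/S$ converges in law to $t_{B-1}$. The interval without the term $n^{-1/2}$ then has coverage $1-\alpha+o(1)$.
\end{enumerate}
\end{proposition}

In the following examples all $\Delta_j\ge\Delta$, and $\lambda$ is the bound in Proposition \ref{rate}.

\begin{example}[All sparsity patterns at once]
The matrix $\tilde A=\soft(\hat A,\lambda)$ satisfies $|\tilde A_{ij}-A_{ij}|\le\min(|A_{ij}|,2\lambda)$. Consequently
\[
\mathcal R(\tilde A-A)\le\mathcal R\big(\min(|A|,2\lambda)\big)
\]
simultaneously for all norms $\mathcal R$ that are monotone in the absolute entries. These include the $\ell_1$, sorted $\ell_1$, group and $k$-support norms. An $s$-sparse row has Euclidean error at most $2\lambda\sqrt s$. The estimated Granger network has no false edges and contains every edge larger than $2\lambda$, however many weaker edges exist.
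\end{example}

\begin{example}[Low rank plus sparse]\label{ls}
Let $A=A^\circ+A^\bullet$, where $A^\bullet$ has $s$ nonzero entries and $\|A^\circ\|_{\max}\le\omega/p$. Soft thresholding $\hat A$ at $\lambda+\omega/p$ estimates $A^\bullet$ with squared Frobenius error at most
\[
C\,\frac{s\log(np)}n+\frac{8s\omega^2}{p^2},
\]
whatever the rank of $A^\circ$.
\end{example}

\begin{example}[Beyond the plain VAR]
Subject to (A2), the terms $\Theta_h$ allow a cross-correlated Gaussian part in the innovations, latent Gaussian factors and Gaussian measurement error. A triangular $\Psi_0$ allows a recursively ordered structural VAR. If only the terms with $h=0$ are present, the data are iid. The results then give all total effects in a dense linear non-Gaussian acyclic model with known order.
\end{example}

\subsection{Comparisons to Previous Work.}

\noindent\textbf{Comparison with \cite{HM}.}
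Their sample size requirement is a power of a Gaussian width, and is at least of order $p$ for an unstructured row. In the setting of Example \ref{ls} they require $n\gtrsim p^{4/\gamma-1}$, and their bound has the further term $\operatorname{rank}(A^\circ)\,p/n$. Our results need only \eqref{size} and include inference. Theirs also cover Gaussian innovations, higher lag matrices and the Frobenius error for $A^\circ$.

\medskip\noindent\textbf{Comparison with de-sparsified estimators.}
The procedures of \cite{ZR,ASW} need sparsity below $\sqrt n$. For iid Gaussian regression with unknown design covariance such a condition is unavoidable: the minimax interval length is of order $n^{-1/2}+s\log p/n$ \cite{CG}. Dense coefficients have been handled under substitute restrictions, namely a very sparse row of the precision matrix \cite{BFZ}, fewer regressors than observations \cite{MS}, or a symmetric $A$ with isotropic noise \cite{CWS}. See also \cite{LT} for recent work on inference in high dimensional time series regression.

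\medskip\noindent\textbf{Comparison with \cite{MSZ,JMS}.}
These papers are the closest in spirit. They show, for iid partially linear models, that non-Gaussian treatment noise permits estimating equations that are insensitive to nuisance errors to high order. The estimators of \cite{JMS} are built from cumulants. Their root-$n$ results still need nuisance estimates that converge in mean square, which dense rows do not allow when $p\gg n$. We never estimate a conditional mean. Instead we use the independence of all the shocks, through Proposition \ref{sep}.

\medskip\noindent\textbf{Comparison with non-Gaussian identification.}
Estimating a slope by a ratio of cumulants goes back to Geary \cite{Ge}, and identification by non-Gaussianity to Reiers\o l \cite{Re}. The same principle underlies independent component analysis \cite{Co}, non-Gaussian causal models \cite{SHHK} and structural VARs \cite{LMS}. High dimensional results in this line assume a small in-degree \cite{WD} or a sample size polynomial in $p$ \cite{AY}. Removing finitely many sources, one linear factor at a time, is the device behind the Darmois--Skitovich theorem \cite{KLR}. Proposition \ref{sep} removes infinitely many with a bounded degree.

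\section{Subweibull VAR with a Contractive Transition Matrix.}\label{s5}

The degree in Section \ref{s4} can be very large. We now consider model \eqref{var} under (A1), with
\begin{equation}\label{contr}
\|A\|_2\le\rho<1,\qquad \kappa_4(l)\ge\kappa>0\quad\text{for all }l.
\end{equation}
Then (A2) holds with $\Lambda=1$. Let $\bar\kappa$ be an upper bound on the $\kappa_4(l)$ implied by (A1). The instrument for series $j$ will be the cube of a \emph{filter}
\[
U=x_{(0,j)}-\sum_{s=1}^Hw_s^\top x_{-s},\qquad x_{-s}=(x_{(-s,l)})_{l\le p}.
\]
The algorithm uses segments of equal length in the first half, in chronological order.

\begin{enumerate}
\item \emph{Initialization.} Fix a small constant $\tau$, and put $R_0=L^2/\tau$ and $\eta=\tau^2/(1+R_0)^4$. For each $j$, start at $w=0$ and repeat $w\leftarrow w+\eta(z-w)$ a total of $\lceil2\eta^{-1}\log(1/\tau)\rceil$ times. Here $z$ minimizes $\langle\nabla_w\hat T(U^4),z\rangle$ over $\|z\|_1\le R_0$, and $\hat T$ comes from the first segment.
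\item \emph{Refinement.} Let $\lambda_0=\kappa/(128\bar\kappa L^2)$. Run one round for each of $\lambda=\lambda_0,\lambda_0/2,\dots$, as long as $\lambda\ge n^{-1/3}$. A round builds new filters lag by lag. For $s=1,\dots,H$, take a fresh segment and compute, for every $j$,
\[
Y=x_{(0,j)}-\sum_{u=1}^{s-1}w_u^\top x_{-u},\qquad
\hat d_l=\frac{\hat T(U_{l,s}^3Y)}{\hat T(U_{l,s}^3x_{(-s,l)})},\qquad
w_s=\soft(\hat d,\lambda).
\]
Here $U_{l,s}$ is the previous filter of series $l$, shifted back by $s$.
\item \emph{Estimation.} Apply \eqref{est} with $I_j$ equal to the cube of the final filter of series $j$.
\end{enumerate}
Step 1 applies the Frank--Wolfe method \cite{FW} to a kurtosis criterion, as used in blind deconvolution \cite{Do}. Step 2 is a thresholded relative of the cubic iteration of \cite{HO}.

\begin{proposition}\label{fast}
Assume (A1), \eqref{size} and \eqref{contr} in model \eqref{var}, and let $\tau$ be a small enough constant. The algorithm takes at most $Cnp^2\log n$ arithmetic operations. Its output satisfies the conclusions of Propositions \ref{rate} and \ref{clt} for all $j$.
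\end{proposition}

\section{Lower Bounds.}\label{s6}

Both bounds concern model \eqref{var} and apply even to estimators that know the innovation laws.

\begin{proposition}[Non-Gaussianity is necessary]\label{gauss}
Let $p\ge4$. Fix any innovation laws with unit variances that satisfy (A1), with $\epsilon_{t1}$ Gaussian. For every estimator,
\[
\sup_{\|A\|_2\le1/2}\P_A\Big(|\hat A_{21}-A_{21}|\ge\frac1{68}\Big)\ge\frac12-\frac{Cn}{\sqrt p}.
\]
\end{proposition}

Thus a Gaussian $j$th innovation forces $n\gtrsim\sqrt p$ even for constant accuracy in column $j$. Any fixed non-Gaussian Subweibull law brings this down to a power of $\log p$.

\begin{proposition}[The rate is optimal]\label{fano}
Let the innovations be Laplace with unit variance, $p\ge17$ and $n\ge\log p$. For every estimator,
\[
\sup_{\|A\|_2\le1/2}\P_A\Big(\|\hat A-A\|_{\max}\ge\frac14\sqrt{\frac{\log(p-1)}n}\Big)\ge\frac12 .
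\]
This remains true if $A$ is known to have a single nonzero entry.
\end{proposition}

\section{Discussion}

For independent non-Gaussian innovations and $p\ge n$, the worst-case entrywise rate for a dense transition matrix is the same as for a matrix with one nonzero entry. Structure is still needed to estimate whole rows in Euclidean norm, and hence to forecast.

The results have several limits. The constants in Section \ref{s4} are very large, and $r_1$ comes from a compactness argument. No claim of efficiency is made for the intervals. For a VAR($d$) we obtain the first lag matrix and all impulse responses, but not the higher lag matrices, which involve products such as $\Psi_1^2$. Non-triangular mixing of the non-Gaussian shocks is not covered. It would be useful to know whether fourth cumulants suffice for all stable matrices, and what the smallest attainable variance is.

\appendix
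\section{Proofs of propositions.}

\subsection{Proof of Proposition \ref{marc}.}
Suppose the claim fails. Then there is a sequence of centered laws satisfying (A1), at distance at least $\Delta$ from the normal family, along which every cumulant of order at least $r_0$ tends to zero. By (A1), a subsequence converges in Wasserstein distance, together with all moments. The limit is neither normal nor degenerate, and its cumulants of order at least $r_0$ vanish.

Its moment series is therefore formally the exponential of a polynomial, and so converges everywhere. Hence the limit has all exponential moments, and its characteristic function is the exponential of a polynomial. Marcinkiewicz's theorem \cite{Ma} states that such a polynomial has degree at most two. This is a contradiction.\qed

\subsection{Proof of Proposition \ref{conc}.}
We use Rosenthal's inequality in the following form \cite[Theorem 4.1]{Pi}. For independent centered $X_i$ and $q\ge2$, with an absolute constant $C$,
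\[
\Big\|\sum X_i\Big\|_{L^q}\le C\sqrt q\Big(\sum\E X_i^2\Big)^{1/2}+Cq\Big(\sum\E|X_i|^q\Big)^{1/q}.
\]
Together with (A1) it gives
\begin{equation}\label{mom}
\Big\|\sum_s\alpha_s^\top\xi_s\Big\|_{L^q}\le Cq^{1+1/\gamma}\Big(\sum_s\|\alpha_s\|^2\Big)^{1/2}.
\end{equation}

\emph{Step 1: Truncation.} Define $f_t'$ by keeping the terms $s\le H$ in each tame form. It depends only on $\xi_{t-3H},\dots,\xi_{t+H}$. By \eqref{mom} and H\"older's inequality, $\|f'_t\|_{L^q}\le Cq^C$ and $\|f_t-f_t'\|_{L^q}\le Cq^Cn^{-20}$.

\emph{Step 2: Variance.} Let $s_\nu$ be the value of $s_0$ for $\ell_\nu$. Resampling $\xi_u$ changes $f'_t$ in $L^2$ by at most
$\vartheta_{t-u}=C\sum_\nu\rho^{t-u+s_\nu}\mathbf 1\{t-u+s_\nu\ge0\}$,
and $\sum_u\vartheta_u\le C$. For any finite set $J$ of times, the Efron--Stein and Young inequalities give
\begin{equation}\label{es}
\Var\Big(\sum_{t\in J}f_t'\Big)\le\sum_u\Big(\sum_{t\in J}\vartheta_{t-u}\Big)^2\le C|J|.
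\end{equation}

\emph{Step 3: Deviation.} Cut $\{1,\dots,N\}$ into blocks of length $4H$, the last possibly shorter. The odd block sums of $f_t'$ are independent, and so are the even ones. Rosenthal's inequality, \eqref{es} and Step 1 give
\[
\Big\|\sum_{t\le N}(f_t-\E f_t)\Big\|_{L^q}\le C\sqrt{qN}+Cq^CHN^{1/q}.
\]
Take $q$ to be a large multiple of $\log(np)$. By \eqref{size} the first term dominates, and Markov's inequality proves (i).

\emph{Step 4: Normal approximation.} By Minkowski's inequality, Steps 1 and 2 also apply to $F_t$. This bounds the variance. Now alternate long blocks of length $\lfloor N^{1/5}\rfloor$ with gaps of length $4H$. The gaps and the remainder contain $o(N)$ points, so by \eqref{es} they contribute $o(\sqrt N)$ in $L^2$. The truncated, centered long block sums are independent. After division by $\sqrt N$, their third absolute moments add up to $O(N^{-1/10})$. Lindeberg's replacement argument proves (ii).\qed

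\subsection{Proof of Proposition \ref{sep}.}

\emph{Step 1: Cancel the large coefficients.} Let $J_k=\{m\prec k:|v_m(k)|>1/2\}$. By \eqref{tri}, $|J_k|\le4L^2\le D-2$, and $\rho^{t_m-t_k}\le4L^2$ for $m\in J_k$. Define
\[
Q_k=x_k^{D-|J_k|}\prod_{m\in J_k}\big(x_k-v_m(k)x_m\big).
\]
Since $|v_m(k)|\le2v_m(k)^2$ on $J_k$,
\[
\|Q_k\|_1\le\prod_{m\in J_k}(1+|v_m(k)|)\le e^{2L^2}.
\]
By \eqref{tri}, $Q_k(v_k)=1$, while $Q_k(v_m)=0$ if $m\in J_k$ or $m\succ k$.

\emph{Step 2: Damp the others.} For any remaining $m$ we have $|v_m(k)|\le1/2$, so each linear factor is at most $1/2+L^2$ in absolute value at $v_m$. By the choice of $D$,
\[
|Q_k(v_m)|\le v_m(k)^2\,2^{-(D-2)}(1+2L^2)^{|J_k|}\le\frac{v_m(k)^2}{2L^2}.
\]

\emph{Step 3: Invert.} Write $Q_k(v_m)=\mathbf 1\{k=m\}-W_{km}$, so that $W_{km}=0$ unless $m\prec k$. The norm $\|W\|_*=\sup_k\sum_m|W_{km}|\rho^{t_m-t_k}$ is submultiplicative. Step 2 and \eqref{tri} give $\|W\|_*\le1/2$. Hence $V=\sum_{s\ge0}W^s$ is triangular with unit diagonal, $\|V\|_*\le2$, and $V(\mathrm{Id}-W)=\mathrm{Id}$. Put
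\[
P_k=\sum_{m\preceq k}V_{km}Q_m .
\]
Then $\|P_k\|_1\le2e^{2L^2}=R$ and $P_k(v_m)=\mathbf 1\{k=m\}$. Only $Q_k$ contains $x_k$, so the coefficient of $x_k^D$ is $1$.

\emph{Step 4: Truncate.} If $Q_m$ contains a variable dated before $t_k-H$, Step 1 gives $\rho^{t_m-t_k}\ge\rho^{-H}/(4L^2)$. The weights $|V_{km}|$ of such $m$ add up to at most $8L^2\rho^H$. Multiplying by $e^{2L^2}$ proves the last claim.\qed

\subsection{Two Lemmas on Sample Cumulants.}
Call a homogeneous polynomial $G$ of degree at most $C$ \emph{tame} if $\|G\|_1\le Cn^4$ and $G$ is a combination of at most $(np)^C$ products of tame forms with total absolute weight at most $C$. Its Appell, or Wick, polynomial \cite{AT} is
\[
G^\diamond(x)=G(\partial_u)\,\frac{e^{\langle u,x\rangle}}{\E e^{\langle u,Z\rangle}}\bigg|_{u=0}.
\]
All generating functions are formal power series. In positive degree, $\E G^\diamond(Z)=0$.

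For a segment $\cT$, define $Z^\cT$ from \eqref{model} by replacing every $\xi_s$ with $s\notin[\min\cT-3H,\max\cT+H]$ by an independent copy, using different copies for different segments. The retained ranges are disjoint. So the processes attached to a segment and to all later ones are iid copies of $Z$, independent of the observations used by earlier segments.

\begin{lemma}\label{lin}
Let $\cT$ have length $N$. Let $G$ be deterministic or determined by earlier segments. W.h.p., if $G$ is tame, then
\[
|\hat T(G)-T(G)|\le C\delta_N,\qquad
\hat T(G)-T(G)=\frac1N\sum_{t\in\cT}G^\diamond(Z^\cT_{\cdot+t})+O(\delta_N^2).
\]
Moreover, $G^\diamond$ is a combination of products of tame forms with total absolute weight at most $C$.
\end{lemma}

\begin{proof}
By \eqref{mom}, w.h.p.\ the observations used on $\cT$ are at most $C\log^C(np)$ in size, and differ from their counterparts in $Z^\cT$ by at most $C\log^C(np)\,n^{-20}$. Replacing $Z$ by $Z^\cT$ therefore changes $\hat T(G)$ by at most $n^{-19}\|G\|_1\le\delta_N^2$. After this replacement we may condition on $G$.

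Consider one product $\ell_1\cdots\ell_r$. Let $\phi(u)=\E\exp\sum_\nu u_\nu\ell_\nu(Z)$, taken modulo $u_1^2,\dots,u_r^2$, and let $\hat\phi$ be its sample version. The coefficients of $\phi$ and $1/\phi$ are bounded. This proves the last assertion. By Proposition \ref{conc}(i), w.h.p.\ the series $\hat\phi/\phi-1$ has coefficients $O(\delta_N)$, and it has no constant term. Hence, coefficient by coefficient,
\[
\log\hat\phi-\log\phi=(\hat\phi/\phi-1)+O(\delta_N^2).
\]
Take the coefficient of $u_1\cdots u_r$ and sum over the products, using a union bound.
\end{proof}

For the next lemma put $k=(0,j)$, $y=(h,i)$, $\theta=\Psi_{h,ij}=v_k(y)$ and $G=I_j\cdot(x_y-\theta x_k)$. Define
\[
\chi_t=\frac{d}{du}G(v_{k+t}+uv_{y+t})\Big|_{u=0}.
\]

\begin{lemma}\label{ratio}
Let $I_j$ be an instrument of order $r$ computed from the first half. Suppose that w.h.p.\ it is tame, $|\kappa_r(j)|\ge c$ and $\beta(I_j)\le C\delta_n$.
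\begin{enumerate}
\item[(a)] W.h.p., the estimate \eqref{est} satisfies $|\hat\Psi_{h,ij}-\theta|\le C\delta_n$.
\item[(b)] If also $\beta(I_j)=o(n^{-1/2})$ w.h.p., then parts (i) and (ii) of Proposition \ref{clt} hold.
\item[(c)] If moreover $y\succ k$ and $\sum_{t<0}|\chi_t|\le1/2$ w.h.p., then part (iii) holds.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: Rate.} We have $\hat\Psi^{(b)}_{h,ij}-\theta=\hat T_b(G)/\hat T_b(I_jx_k)$. By \eqref{leak}, $|T(G)|\le C\beta(I_j)$. By \eqref{leak} and Lemma \ref{lin}, the numerator is $O(\delta_n)$ and the denominator is $\kappa_r(j)+O(\delta_n)$. This proves (a).

\emph{Step 2: Normality.} The same bounds give, w.h.p.,
\[
\sqrt N(\hat\Psi^{(b)}_{h,ij}-\theta)
=\frac1{\kappa_r(j)\sqrt N}\sum_{t\in\cT_b}G^\diamond(Z^{\cT_b}_{\cdot+t})
+O\big(\sqrt n(\delta_n^2+\beta(I_j))\big).
\]
The remainder is $o(1)$ by \eqref{size}. Given the observations that determine $I_j$, the leading terms are iid over $b$. Let $\sigma^2$ be their conditional variance, and set $\sigma=1$ where the hypotheses on $I_j$ fail. Proposition \ref{conc}(ii) proves part (i).

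Along any sequence of models, every subsequential limit law is thus that of $\sigma\zeta$ with $\sigma\in[0,C]$ independent of $\zeta$. Given $\sigma>0$, the $t$ statistic of $\sigma\zeta$ has law $t_{B-1}$. Given $\sigma=0$, the vector is zero. So the open set $\{z:|\bar z|<t_*S(z)/\sqrt B+(3B)^{-1/2}\}$ has limiting probability at least $1-\alpha$. The portmanteau theorem and tightness prove part (ii). Part (iii) follows by continuous mapping once we show $\sigma\ge c$.

\emph{Step 3: Nondegeneracy.} Treat $G$ as fixed. Define monic polynomials $\mathsf A_{l,d}$ by
\[
e^{ux}/\E e^{u\epsilon_{tl}}=\sum_{d\ge0}\mathsf A_{l,d}(x)u^d/d! .
\]
Centered laws with (A1) and density at most $K$ form a weakly compact set on which moments are continuous. None has finite support. So for $l\in\{i,j\}$ the Gram matrix of $\mathsf A_{l,0},\dots,\mathsf A_{l,r}$ has smallest eigenvalue at least $c$. Hence there are polynomials $\varphi,\tilde\varphi$, with $L^2$ norms at most $C$, such that for $0\le d\le r$,
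\[
\E[\varphi(\epsilon_{tj})\mathsf A_{j,d}(\epsilon_{tj})]=\mathbf 1\{d=r-1\},\qquad
\E[\tilde\varphi(\epsilon_{ti})\mathsf A_{i,d}(\epsilon_{ti})]=\mathbf 1\{d=1\}.
\]
The variables $\pi_t=\varphi(\epsilon_{k+t})\tilde\varphi(\epsilon_{y+t})$ are centered and uncorrelated, with variance at most $C$. By independence of the shocks, up to terms of degree above $r$,
\[
\E\Big[\pi_t\,\frac{e^{\langle u,Z\rangle}}{\E e^{\langle u,Z\rangle}}\Big]
=\frac{\langle u,v_{k+t}\rangle^{r-1}\langle u,v_{y+t}\rangle}{(r-1)!}.
\]
Differentiating the identity $G(\partial_u)\langle u,v\rangle^r=r!\,G(v)$ in $v$ now gives $\E[\pi_tG^\diamond(Z)]=\chi_t$. By \eqref{tri}, $G(v_k+uv_y)=u$, so $\chi_0=1$. Also $\chi_t=0$ for $t>0$, since all variables of $I_j$ then vanish. Therefore
\[
\operatorname{Cov}\Big(\sum_{t=1}^NG^\diamond(Z_{\cdot+t}),\ \sum_{t=1}^N\pi_t\Big)\ge\frac N2 .
\]
The Cauchy--Schwarz inequality gives $\sigma\ge c$.
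\end{proof}

Using a $t$ statistic across batches, as we do here, follows \cite{IM}.

\subsection{Proof of Propositions \ref{rate} and \ref{clt}.}
Apply Lemma \ref{lin} to all monomials of degree at most $r_1$ in the variables dated from $-2H$ to $H$. W.h.p., $|\hat T_0(G)-T(G)|\le C\delta_n\|G\|_1$ then holds for all homogeneous $G$ in their span, including those that depend on the data. We work on this event.

\emph{Step 1: The linear program has a small value.} For $M\in\mathcal M$ we have $M(v_k)=0$. By \eqref{cum} and Proposition \ref{sep}, $T(P_kM)=0$. Thus $P_k^H\in\mathcal P$ has objective value at most $C\delta_n$ in \eqref{lp}. By optimality,
\begin{equation}\label{small}
|T(\hat PM)|\le C\delta_n\qquad\text{for all }M\in\mathcal M .
\end{equation}

\emph{Step 2: Test against each earlier shock.} Let $m\prec k$, $t_m\ge-H$ and $r_0\le r\le r_1$. By \eqref{cum} and Proposition \ref{sep},
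\[
T(\hat PP_mx_m^{r-2D})=\kappa_r(m)\hat P(v_m).
\]
Replacing $P_m$ by $P_m^H$ changes the left side by $O(\rho^H)$. Moreover, $P_m^Hx_m^{r-2D}$ is a combination of elements of $\mathcal M$ with total absolute weight at most $R$. So \eqref{small} gives
\begin{equation}\label{key}
|\kappa_r(m)\hat P(v_m)|\le C\delta_n .
\end{equation}
If $m$ belongs to a series with $\Delta_l\ge\Delta$, Proposition \ref{marc} supplies an $r$ with $|\kappa_r(m)|\ge\kappa_*$. For such $m$,
\begin{equation}\label{key2}
|\hat P(v_m)|\le C\delta_n .
\end{equation}

\emph{Step 3: Leakage.} For $r_0\le r\le r_1$, the polynomial $I=\hat P^2x_k^{r-2D-1}$ is a tame instrument and is divisible by $x_k^2$. We have $|\hat P(v_m)|\le RL^D$ for all $m$, and $\sum_{t_m<-H}v_m(k)^2\le L^2\rho^H$. Hence
\[
\beta(I)\le C\max_{m\prec k,\ t_m\ge-H}|\kappa_r(m)|\hat P(v_m)^2+C\rho^{H/2}.
\]
By \eqref{key} this is at most $C\delta_n$. Under the hypothesis of Proposition \ref{clt}, each such $m$ satisfies either \eqref{key2} or $\kappa_r(m)=0$. Then $\beta(I)\le C\delta_n^2=o(n^{-1/2})$.

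\emph{Step 4: Conclusion.} By \eqref{leak}, $\hat T_0(\hat P^2x_k^{r-2D})=\kappa_r(j)+O(\delta_n)$ for each $r$. So if $\Delta_j\ge\Delta$, the selected order has $|\kappa_r(j)|\ge\kappa_*/2$. Lemma \ref{ratio}(a) and a union bound over $(h,i,j)$ prove Proposition \ref{rate}.

Finally, $G$ is divisible by $(\hat Px_k)^2$. For $t<0$, the product rule gives
\[
|\chi_t|\le C|\hat P(v_{k+t})|\,|v_{k+t}(k)|\le C|\hat P(v_{k+t})|\rho^{|t|}.
\]
By \eqref{key2}, $\sum_{t<0}|\chi_t|\le C(\delta_n+\rho^H)\le1/2$. Parts (b) and (c) of Lemma \ref{ratio} prove Proposition \ref{clt}.\qed

\subsection{Proof of Proposition \ref{fast}.}
The first half holds at most $1+H\log n$ segments. By \eqref{size}, their common length $N'$ can be chosen so that $\delta_{N'}\le n^{-2/5}$. A filter for series $j$ satisfies $U(Z)=\sum_{s\ge0}\alpha_s^\top\epsilon_{-s}$, where
\begin{equation}\label{rec}
\alpha_0=e_j,\qquad\alpha_s=A^\top\alpha_{s-1}-w_s,\qquad w_s=0\ \text{ for }s>H .
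\end{equation}
Here $e_j$ is the $j$th unit vector. Thus $\beta(U^3)\le\bar\kappa\big(\sum_{s\ge1,l}\alpha_{sl}^6\big)^{1/2}$.

\emph{Step 1: Initialization.} By \eqref{cum},
\[
F(w):=T(U^4)=\kappa_4(j)+\sum_{s\ge1,l}\kappa_4(l)\alpha_{sl}^4,
\]
which is convex in $w$. Define $w^*$ recursively, letting $w_s^*$ keep the entries of $A^\top\alpha_{s-1}$ that exceed $\tau$ in absolute value. For $s\ge1$ this filter has $\|\alpha_s\|\le\rho^s$, $\|\alpha_s\|_\infty\le\tau$ and $\|w_s^*\|_1\le\rho^{2s}/\tau$. Therefore $\|w^*\|_1\le R_0$ and $F(w^*)\le\kappa_4(j)+\bar\kappa L^2\tau^2$.

In the rest of this step $C$ does not depend on $\tau$. On the ball $\|w\|_1\le R_0$, the second partial derivatives of $F$ are at most $C(1+R_0)^2$ in size. By Lemma \ref{lin} for monomials, w.h.p.\ the sample gradient is within $C(1+R_0)^3\delta_{N'}$ of $\nabla F$ in maximum norm, throughout the ball. By Taylor's formula and convexity, each update $w\to w^+$ satisfies
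\[
F(w^+)-F(w^*)\le(1-\eta)\big(F(w)-F(w^*)\big)+C\eta(1+R_0)^4(\eta+\delta_{N'}).
\]
Since $F(0)\le C$ and $\delta_{N'}\le\eta$, the final iterate has $F(w)\le\kappa_4(j)+C\tau^2$. Hence $\sum_{s\ge1,l}\alpha_{sl}^4\le C\tau^2$ and $\beta(U^3)\le C\tau^{3/2}$. Choose $\tau$ so that this is at most $\kappa\lambda_0/(16L)$. Also $U^3$ is tame, because $\|U\|_1\le1+R_0$.

\emph{Step 2: One round.} Suppose that at the start of the round with threshold $\lambda$, every filter satisfies
\begin{equation}\label{ind}
U^3\text{ is tame},\qquad\|U\|_1\le n,\qquad\beta(U^3)\le\frac{\kappa\lambda}{16L}.
\end{equation}
We show by induction on $s\ge1$ that w.h.p.\ the new filters satisfy
\begin{equation}\label{clean}
\|\alpha_s\|\le\rho^s,\qquad\|\alpha_s\|_\infty\le2\lambda,\qquad\|w_s\|_1\le2\rho^{2s}/\lambda .
\end{equation}
Let $s\le H$, and assume \eqref{clean} for the earlier lags. Then $Y$ is a tame form, and $\|Y\|_1\le1+2L^2n^{1/3}\le n$. Its coefficient vector on $\epsilon_{-s}$ is $d=A^\top\alpha_{s-1}$, with $\|d\|\le\rho^s$. Apply Lemma \ref{lin} and \eqref{leak}, shifted by $s$. The numerator and denominator of $\hat d_l$ differ from $\kappa_4(l)d_l$ and $\kappa_4(l)$ by at most
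\[
\kappa\lambda/16+Cn^{-2/5}\le\kappa\lambda/8 .
\]
Hence $|\hat d_l-d_l|\le\lambda/2$. Soft thresholding then places $w_{sl}$ between $0$ and $d_l$, within $2\lambda$ of $d_l$, and at $0$ when $|d_l|\le\lambda/2$. This proves \eqref{clean} at lag $s$. For $s>H$, it follows from \eqref{rec} and $\rho^H\le2\lambda$.

By \eqref{clean}, each new filter is a tame form with $\|U\|_1\le n$. Since $\lambda\le\lambda_0$,
\[
\beta(U^3)\le4\bar\kappa L\lambda^2\le\frac{\kappa(\lambda/2)}{16L}.
\]
So \eqref{ind} holds for the next round.

\emph{Step 3: Conclusion.} The last round has $\lambda<2n^{-1/3}$, so $\beta(I_j)\le Cn^{-2/3}$. Since $G$ is divisible by $U^3$, for $t<0$ we have $|\chi_t|\le CU(v_{k+t})^2\le C\lambda\rho^{|t|}$. All parts of Lemma \ref{ratio} therefore apply, with $r=4$.

On a segment of length $N'$, evaluating all filters, and then all required cumulants or gradients, costs $O(N'p^2H)$ operations. This is done at most $C$ times per segment. The segment lengths add up to at most $n$, which gives the running time.\qed

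\subsection{Proof of Proposition \ref{gauss}.}
We hide a confounder in a random dense direction, in the manner of the mixture bounds of \cite{ITV,CG}.

\emph{Step 1: Two priors.} Let $q=\lfloor(p-2)/2\rfloor$ and $\theta=1/68$. Let $u\in\R^q$ have iid $N(0,1/(16q))$ entries. Split the series other than the first two into blocks $U_t,V_t\in\R^q$, leaving any extra series as white noise. Set
\[
U_t=\epsilon_t^U,\qquad V_t=\tfrac14U_{t-1}+\epsilon_t^V,\qquad
Z_{t1}=u^\top U_{t-1}+\epsilon_{t1},\qquad Z_{t2}=\pm W_{t-1}+\epsilon_{t2},
\]
where $W_t=\theta Z_{t1}-u^\top V_t$. This is model \eqref{var} with a nilpotent $A$, $A_{21}=\pm\theta$ and $\|A\|_2^2=1/16+\|u\|^2$. By Chebyshev's inequality, $\|A\|_2\le1/2$ except with prior probability $C/q$.

\emph{Step 2: Conditional law.} Condition on all innovations other than those of series 1. Then $(Z_{t1},W_t)_{0\le t\le n}$ is linear in $u$ and $(\epsilon_{t1})_t$. It is therefore centered Gaussian, with a random covariance matrix $\Sigma$.

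The mean $\bar\Sigma=\E\Sigma$ is diagonal. Indeed, the pairs $(U_{t-1},V_t)$ are centered and independent over $t$, and $\E Z_{t1}W_t=\frac{17}{16}\theta-\frac1{64}=0$. Its diagonal entries are at least $1/16$, owing to the terms $\epsilon_{t1}$ and $u^\top\epsilon_t^V$. Each entry of $\Sigma-\bar\Sigma$ is an average of $q$ independent centered variables with bounded variance. Hence $\E\|\Sigma-\bar\Sigma\|_F\le Cn/\sqrt q$.

\emph{Step 3: Total variation.} Let $E=\bar\Sigma^{-1/2}(\Sigma-\bar\Sigma)\bar\Sigma^{-1/2}$. If $\|E\|_F\le1/2$, the Kullback--Leibler divergence of $N(0,\Sigma)$ from $N(0,\bar\Sigma)$ is at most $\|E\|_F^2/2$. By Pinsker's inequality, their total variation distance is then at most $2\|E\|_F$. This bound is trivial when $\|E\|_F>1/2$.

The law $N(0,\bar\Sigma)$ is invariant under $W\mapsto-W$. Under the two signs, the data are the same function of the conditioning variables and of $(Z_{t1},\pm W_t)_t$. So the two mixture laws of the data are within $Cn/\sqrt q$ in total variation. The events $\{|\hat A_{21}-\theta|<\theta\}$ and $\{|\hat A_{21}+\theta|<\theta\}$ are disjoint. Thus under one of the priors the error is at least $\theta$ with probability at least $1/2-Cn/\sqrt q$. Removing the prior mass with $\|A\|_2>1/2$ completes the proof.\qed

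\subsection{Proof of Proposition \ref{fano}.}
Let $\mu^2=\log(p-1)/(4n)\le1/4$ and $A^{(l)}=\mu e_1e_l^\top$ for $2\le l\le p$. These matrices are $\mu$ apart in $\|\cdot\|_{\max}$. Reveal $Z_{02},\dots,Z_{0p}$ to the estimator as well. Shifting a unit variance Laplace law by $x$ gives divergence $e^{-\sqrt2|x|}+\sqrt2|x|-1\le x^2$. So the law under $A^{(l)}$ has divergence at most $n\mu^2$ from the law under $A=0$. By Fano's inequality, every rule for identifying $l$ has average error probability at least $1-(n\mu^2+\log2)/\log(p-1)\ge1/2$. An estimate within less than $\mu/2$ of $A^{(l)}$ would identify $l$.\qed

\begin{thebibliography}{99}\small
\bibitem{ASW} R. Adamek, S. Smeekes and I. Wilms. Lasso inference for high-dimensional time series. \emph{J. Econometrics} 235, 2023.
\bibitem{AY} A. Auddy and M. Yuan. Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156, 2023.
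\bibitem{AT} F. Avram and M. Taqqu. Noncentral limit theorems and Appell polynomials. \emph{Ann. Probab.} 15, 1987.
\bibitem{BM} S. Basu and G. Michailidis. Regularized estimation in sparse high-dimensional time series models. \emph{Ann. Statist.} 43, 2015.
\bibitem{BFZ} J. Bradic, J. Fan and Y. Zhu. Testability of high-dimensional linear models with nonsparse structures. \emph{Ann. Statist.} 50, 2022.
\bibitem{CG} T. T. Cai and Z. Guo. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Ann. Statist.} 45, 2017.
\bibitem{CWS} Y. Chen, Z. Wang and X. Shen. An unbiased symmetric matrix estimator for topology inference under partial observability. \emph{IEEE Signal Process. Lett.} 29, 2022.
\bibitem{Co} P. Comon. Independent component analysis, a new concept? \emph{Signal Processing} 36, 1994.
\bibitem{Do} D. Donoho. On minimum entropy deconvolution. In \emph{Applied Time Series Analysis II}, 1981.
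\bibitem{FW} M. Frank and P. Wolfe. An algorithm for quadratic programming. \emph{Naval Res. Logist. Quart.} 3, 1956.
\bibitem{Ge} R. C. Geary. Inherent relations between random variables. \emph{Proc. Roy. Irish Acad. A} 47, 1942.
\bibitem{HM} S. Halder and G. Michailidis. Optimal sparse estimation of high dimensional heavy-tailed time series. arXiv:2209.08771, 2022.
\bibitem{HO} A. Hyv\"arinen and E. Oja. A fast fixed-point algorithm for independent component analysis. \emph{Neural Comput.} 9, 1997.
\bibitem{IM} R. Ibragimov and U. M\"uller. $t$-statistic based correlation and heterogeneity robust inference. \emph{J. Bus. Econom. Statist.} 28, 2010.
\bibitem{ITV} Yu. Ingster, A. Tsybakov and N. Verzelen. Detection boundary in sparse regression. \emph{Electron. J. Stat.} 4, 2010.
\bibitem{JM} A. Javanmard and A. Montanari. Confidence intervals and hypothesis testing for high-dimensional regression. \emph{J. Mach. Learn. Res.} 15, 2014.
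\bibitem{JMS} J. Jin, L. Mackey and V. Syrgkanis. It's hard to be normal: the impact of noise on structure-agnostic estimation. arXiv:2507.02275, 2025.
\bibitem{KLR} A. Kagan, Yu. Linnik and C. R. Rao. \emph{Characterization Problems in Mathematical Statistics}. Wiley, 1973.
\bibitem{KC} A. B. Kock and L. Callot. Oracle inequalities for high dimensional vector autoregressions. \emph{J. Econometrics} 186, 2015.
\bibitem{LT} S. Lahiry and D. Tieplova. Inference in high-dimensional time series regression models. arXiv:2611.39476, 2026.
\bibitem{LMS} M. Lanne, M. Meitz and P. Saikkonen. Identification and estimation of non-Gaussian structural vector autoregressions. \emph{J. Econometrics} 196, 2017.
\bibitem{MSZ} L. Mackey, V. Syrgkanis and I. Zadik. Orthogonal machine learning: power and limitations. \emph{ICML}, 2018.
\bibitem{Ma} J. Marcinkiewicz. Sur une propri\'et\'e de la loi de Gauss. \emph{Math. Z.} 44, 1939.
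\bibitem{MS} A. Mikusheva and M. S\o lvsten. Linear regression with weak exogeneity. arXiv:2308.08958, 2023.
\bibitem{Pi} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1994.
\bibitem{Re} O. Reiers\o l. Identifiability of a linear relation between variables which are subject to error. \emph{Econometrica} 18, 1950.
\bibitem{SHHK} S. Shimizu, P. Hoyer, A. Hyv\"arinen and A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. \emph{J. Mach. Learn. Res.} 7, 2006.
\bibitem{WT} D. Wang and R. Tsay. Rate-optimal robust estimation of high-dimensional vector autoregressive models. \emph{Ann. Statist.} 51, 2023.
\bibitem{WD} Y. S. Wang and M. Drton. High-dimensional causal discovery under non-Gaussianity. \emph{Biometrika} 107, 2020.
\bibitem{WLT} K. C. Wong, Z. Li and A. Tewari. Lasso guarantees for $\beta$-mixing heavy-tailed time series. \emph{Ann. Statist.} 48, 2020.
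\bibitem{ZZ} C.-H. Zhang and S. Zhang. Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{J. R. Stat. Soc. B} 76, 2014.
\bibitem{ZR} L. Zheng and G. Raskutti. Testing for high-dimensional network parameters in auto-regressive models. \emph{Electron. J. Stat.} 13, 2019.
\end{thebibliography}

\end{document}
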